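\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\KK{\mathcal{K}}
\def\VV{\mathcal{V}}
\def\RR{\mathcal{R}}
\def\OO{\mathcal{O}}

\begin{document}

\begin{center}
{\LARGE\bf A packing number criterion for estimating a tempered fractional Brownian field with drift from arbitrary sites}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent{\bf Abstract.}~~A tempered fractional Brownian field with drift, $X(x)=\mu\cdot x+\sigma B_{H,\lambda}(x)$, is observed on an arbitrary set $D\subset\R^d$. Let $N(r)$ be the largest number of points of $D$ at mutual distances at least $r$, and let $J(D)=\int_0^1N(r)r^3dr$. For all $d\geq1$ and $H>0$, we prove that two laws differing only in $\lambda$ are equivalent if $J(D)<\infty$ and singular otherwise. For finite $D$ and noise parameters in a compact rectangle, the minimax mean squared error for $\lambda$ has exact order $1/J(D)$. This holds for every $D$ when $\sigma^2$ and $H$ are known, and for every $D$ connected by steps of bounded length when all parameters are unknown. For $H\in(0,1]$, we show that $(\sigma^2,H,\lambda)$ can be estimated consistently if and only if $J(D)=\infty$ and an explicit family of series in the distances between sites diverges. The same criterion holds for $H\in(0,\infty)$ if the sites have a positive minimal distance, or if unit balls contain arbitrarily many of them. All the results apply equally to stationary Mat\'ern fields.

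\section{Introduction}

The tempered fractional Brownian motion (tfBm) $B_{H,\lambda}$ of \cite{MS} resembles a fractional Brownian motion at short lags when $H<1$, while its variance levels off at lags beyond $1/\lambda$. Its increments are those of a stationary Mat\'ern process with smoothness $H$ and inverse range $\lambda$. This description makes sense in every dimension and leads to the model
\begin{equation}\label{model}
X(x)=\mu\cdot x+\sigma B_{H,\lambda}(x),\qquad x\in\R^d,
\end{equation}
with drift $\mu\in\R^d$ and noise parameters $\theta=(\sigma^2,H,\lambda)$.

The available estimators for $d=1$ are tied to particular sampling schemes. Wavelet estimators are studied in \cite{BDS}. El Omari and Nadarajah \cite{EN} give two moment procedures. One uses a regular grid with a sufficiently large step. The other combines dyadic grids of $[0,1]$ with grids whose step tends to infinity. Their work raises the question of which sets of observation points determine the parameters at all, and how accurately.

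For Mat\'ern fields this question has been answered on regular sets. On a bounded domain, $\lambda$ cannot be estimated consistently if $d\leq3$ \cite{Zhang}, and it can be if $d\geq5$ \cite{Anderes}. Singularity in the critical dimension $d=4$ was proved in \cite{BK} for fields with boundary conditions and in \cite{Pillai} for stationary fields. Rates and efficiency bounds on fine grids appear in \cite{A1,A2}, and Mat\'ern fields on manifolds are treated in \cite{LTB}. Estimators of $\sigma^2$ and $H$ for several irregular designs are given in \cite{LSW}. For unbounded sets there are sufficient conditions, based on identifiability assumptions \cite{MM,Bachoc} or on dense sampling \cite{FH}. We know of no geometric condition that is necessary and sufficient for a general set.

Here we obtain such conditions. For $D\subset\R^d$, let $N(r)\leq\infty$ be the largest cardinality of an \emph{$r$-separated} subset of $D$, that is, a subset whose points are at mutual distances at least $r$. Put
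\begin{equation}\label{J}
J(D)=\int_0^1N(r)\,r^3\,dr .
\end{equation}
We show that $J(D)$ measures the information about $\lambda$, for every $D$, $d$ and $H$. Laws that differ only in $\lambda$ are singular exactly when $J(D)=\infty$. For finite $D$ and known $(\sigma^2,H)$, the minimax risk for $\lambda$ in a compact interval has order $1/J(D)$. The order is unchanged when $(\sigma^2,H)$ is unknown in a compact rectangle, provided the sites are connected by steps of bounded length. We then determine all sets from which $\theta$ can be estimated consistently when $H\leq1$. For unrestricted $H$ we do so for every set except those that have both arbitrarily close sites and a bounded number of sites per unit ball.

The paper proceeds as follows. Section \ref{S2} relates $J(D)$ to the eigenvalues of a pair of quadratic forms. Section \ref{S3} treats $\lambda$ when $\sigma^2$ and $H$ are given, and Section \ref{S4} treats it when they are not. The three noise parameters are considered jointly in Section \ref{S5}. Section \ref{S6} contains concluding comments, and auxiliary lemmas are collected in the Appendix.

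We write $a\asymp b$ when $cb\leq a\leq Cb$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\OO(\cdot)$ depend only on $d$ and on a compact set $\KK\subset(0,\infty)^3$ containing the noise parameters. In particular, they do not depend on $D$.

\section{Preliminary results}\label{S2}

Put $s=H+d/2$. Let $Y$ be the centered stationary Gaussian field with spectral density
\[
f_\theta(\omega)=\sigma^2c_H(\lambda^2+\abs{\omega}^2)^{-s},\qquad c_H=\frac{\Gamma(H+1/2)\Gamma(s)}{2\pi^{(d+1)/2}} .
\]
Its covariance at distance $r$ is the Mat\'ern function
\begin{equation}\label{cov}
R_\theta(r)=\frac{\sigma^2\Gamma(H+1/2)}{\sqrt{\pi}\,2^H\lambda^{2H}}(\lambda r)^HK_H(\lambda r)
=\frac{\sigma^2\Gamma(H+1/2)}{2\sqrt\pi}\int_0^\infty t^{H-1}e^{-\lambda^2t-r^2/(4t)}dt ,
\end{equation}
where $K_H$ is the modified Bessel function of the second kind. We define $\sigma B_{H,\lambda}(x)=Y(x)-Y(0)$. For $d=1$ this is the tfBm with the normalization of \cite{MS,EN}. Up to a factor depending on $H$, $\sigma^2$ is the microergodic parameter of spatial statistics.

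Since $X(0)=0$, we assume that the observation set $D$ contains $0$. We denote by $\P_\theta$ the law of $(X(x):x\in D)$, the drift being fixed but arbitrary. Let $\VV_D$ be the space of real measures $v=\sum v_x\delta_x$ with finite support in $D$, and write
\[
v(u)=\sum v_xu(x),\qquad \abs{v}^2=\sum v_x^2,\qquad \widehat v(\omega)=\sum v_xe^{-i\omega\cdot x}.
\]
We call $v$ a \emph{contrast} if it annihilates affine functions. In that case $v(X)=v(Y)$. All our estimators and tests use contrasts only, and all our lower bounds and equivalences are proved for $Y$. Hence every theorem below also holds when the stationary field $Y$ is observed instead of $X$.

For $t>d/2$ and $0<r\leq1$, define the Hilbert norms
\[
\norm{v}_{t,r}^2=\int\abs{\widehat v(\omega)}^2(r^{-2}+\abs{\omega}^2)^{-t}d\omega,\qquad \norm{v}_t=\norm{v}_{t,1}\geq\norm{v}_{t,r}.
\]
The variance $q_\theta(v)=\Var\,v(Y)=\int\abs{\widehat v}^2f_\theta$ satisfies
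\begin{equation}\label{comp}
q_\theta(v)\asymp\norm{v}_s^2,\qquad -\partial_\lambda q_\theta(v)\asymp\norm{v}_{s+1}^2 .
\end{equation}
Fix $\gamma\in(0,1]$ with $\gamma<\min_\KK H$, and an integer $L\geq\max_\KK s+1$. From now on the index $t$ of these norms ranges over $[\min_\KK s-\gamma,L]$.

The next lemma adapts two classical tools. Part (i) is the stability estimate behind Bernstein inequalities for radial basis functions \cite{NWW}. Part (ii) uses local polynomial approximation to control eigenvalues, an idea of Birman and Solomyak \cite{BS}.

\begin{lemma}\label{L1}
Let $0<r\leq1$.
\begin{itemize}
\item[{\rm\bf(i)}] If the support of $v$ is $r$-separated, then $\norm{v}_{t,r}^2\asymp r^{2t-d}\abs{v}^2$.
\item[{\rm\bf(ii)}] For finite $D$, there is a space of contrasts $U(D,r)\subset\VV_D$, of codimension at most $C_1N(r)$, on which $\norm{v}_t\leq C\norm{v}_{t,r}$ for all $t$. Here $C_1\geq1$ depends only on $d$ and $L$.
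\end{itemize}
\end{lemma}

\begin{proof}
{\bf(i)} By scaling we may take $r=1$. Let $\chi\geq0$ be smooth, with $\chi(0)=1$ and support in $\{\abs{x}<1/(2\sqrt d)\}$. Then $\abs{\widehat\chi}\geq c$ on $Q=[-1/2,1/2]^d$. The terms of $u=\sum v_x\chi(\cdot-x)$ have disjoint supports, so the Sobolev norm of $u$ satisfies $\norm{u}_{H^L}\leq C\abs{v}$. Hence
\[
\abs{v}^2=v(u)\leq C\norm{v}_L\norm{u}_{H^L}\leq C\norm{v}_t\abs{v},
\]
which is the lower bound. Since $\widehat u=\widehat v\widehat\chi$, Plancherel's formula gives $\int_Q\abs{\widehat v}^2\leq C\abs{v}^2$. Replacing $v_x$ by $v_xe^{-iz\cdot x}$ gives the same bound on $z+Q$ for each $z\in\Z^d$. The upper bound follows because $\sum_z(1+\abs{z}^2)^{-t}\leq C$.

{\bf(ii)} Take a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{z\in\Z^d}\phi(\cdot-z)=1$, and put $\phi_z(x)=\phi(x/r-z)$. Let $U(D,r)$ consist of the $v\in\VV_D$ such that $v(\phi_zP)=0$ for all $z$ and all polynomials $P$ of degree less than $L$. The set $D$ is covered by $N(r)$ balls of radius $r$, so it meets the supports of at most $CN(r)$ functions $\phi_z$. This bounds the codimension. Summing over $z$ shows that such $v$ are contrasts, since $L\geq2$.

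We claim that, on $U(D,r)$,
\begin{equation}\label{jack}
\int\abs{\widehat v(\omega)}^2\abs{\omega}^{-2L}d\omega\leq C\norm{v}_{L,r}^2 .
\end{equation}
By scaling it is enough to treat $r=1$. Given $u\in H^L(\R^d)$, let $P_z$ be the polynomial provided by Lemma \ref{classical}(i) on $z+(-1,1)^d$. The function $\widetilde u=\sum_z\phi_z(u-P_z)$ satisfies $v(\widetilde u)=v(u)$ and $\norm{\widetilde u}_{H^L}\leq C\norm{\nabla^Lu}_{L^2}$. Therefore
\[
\abs{v(u)}\leq C\norm{v}_L\norm{\nabla^Lu}_{L^2}.
\]
Choosing $\widehat u=\widehat v\abs{\omega}^{-2L}1_{\{\varepsilon<\abs{\omega}<1/\varepsilon\}}$ and letting $\varepsilon\to0$ proves \eqref{jack}.

Considering $\abs{\omega}\geq1/r$ and $\abs{\omega}<1/r$ separately, we see that
\[
(1+\abs{\omega}^2)^{-t}\leq2^t(r^{-2}+\abs{\omega}^2)^{-t}+r^{2t-2L}\abs{\omega}^{-2L}.
\]
Now use \eqref{jack} and the inequality $r^{2t-2L}\norm{v}_{L,r}^2\leq\norm{v}_{t,r}^2$.
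\end{proof}

\begin{lemma}\label{L2}
Let $D$ be finite, and let $\tau_k\in(0,1]$ be the eigenvalues of the form $\norm{\cdot}_{s+1}^2$ relative to $\norm{\cdot}_s^2$ on $\VV_D$. Then $\sum_k\tau_k^2\asymp J(D)$.
\end{lemma}

\begin{proof}
Let $0<r\leq1$. If the support of $v$ is $r$-separated, splitting the integral at $\abs{\omega}=1/r$ and using Lemma \ref{L1}(i) twice gives
\[
\norm{v}_s^2\leq2r^{-2}\norm{v}_{s+1}^2+2^s\norm{v}_{s,r}^2
\leq2r^{-2}\norm{v}_{s+1}^2+Cr^{-2}\norm{v}_{s+1,r}^2\leq Cr^{-2}\norm{v}_{s+1}^2 .
\]
If instead $v\in U(D,r)$, then
\begin{equation}\label{small}
\norm{v}_{s+1}^2\leq C\norm{v}_{s+1,r}^2\leq Cr^2\norm{v}_s^2 .
\end{equation}
By the min-max principle,
\[
\#\{k:\tau_k\geq cr^2\}\geq N(r),\qquad \#\{k:\tau_k>Cr^2\}\leq C_1N(r),
\]
where we may take $C\geq1$. Multiply both inequalities by $r^3$ and integrate over $(0,1)$.
\end{proof}

\begin{lemma}\label{L3}
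Let $F$ be a finite $r_0$-separated set, and let $Z$ be the vector of residuals from the least squares fit of an affine function to $(X(x):x\in F)$. For every real matrix $(Q_{xy})_{x,y\in F}$,
\[
\E_\theta\Big(\sum_{x,y}Q_{xy}\big[Z_xZ_y-R_\theta(\abs{x-y})\big]\Big)^2\leq C\sum_{x,y}Q_{xy}^2,
\]
where $C$ also depends on $r_0$.
\end{lemma}

\begin{proof}
By \eqref{comp} and Lemma \ref{L1}(i), the covariance matrix $\Sigma$ of $Y$ on $F$ has operator norm at most $C$. We have $Z=\Pi Y$, where $\Pi$ is an orthogonal projection and $I-\Pi$ has rank at most $d+1$. So $\Pi\Sigma\Pi-\Sigma$ has Frobenius norm at most $2\sqrt{d+1}\norm{\Sigma}$, and the Cauchy--Schwarz inequality bounds the bias. The variance is at most $2\norm{\Sigma}^2\sum Q_{xy}^2$.
\end{proof}

Finally, since $N$ is nonincreasing,
\begin{equation}\label{dyadic}
J(D)\asymp\sum_{j\geq0}16^{-j}N(2^{-j}),\qquad J(D)\geq1/4 .
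\end{equation}

\section{Estimation of the tempering parameter $\lambda$}\label{S3}

\begin{theorem}\label{T1}
Let $d\geq1$, and let $\sigma^2>0$ and $H>0$ be given.
\begin{itemize}
\item[{\rm\bf(i)}] Let $\Lambda\subset(0,\infty)$ be a compact interval of positive length. Uniformly over finite sets $D$,
\[
\inf_{\widehat\lambda}\ \sup_{\mu\in\R^d,\ \lambda\in\Lambda}\E(\widehat\lambda-\lambda)^2\asymp\frac1{J(D)} .
\]
\item[{\rm\bf(ii)}] Let $D$ be arbitrary and $\lambda\neq\lambda'$. The laws $\P_{(\sigma^2,H,\lambda)}$ and $\P_{(\sigma^2,H,\lambda')}$ are equivalent if $J(D)<\infty$ and singular if $J(D)=\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
{\bf(i)} Every unbounded set has $J(D)=\infty$. For bounded $D$, the integral is finite if the upper Minkowski dimension of $D$ is below $4$, and infinite if it is above $4$. It is also infinite for a bounded open subset of $\R^4$. This recovers the equivalence and singularity results of \cite{Zhang,Anderes,Pillai}, and shows that the relevant dimension is that of $D$. For instance, a compact smooth submanifold of any $\R^d$ determines $\lambda$ exactly when its dimension is at least $4$.

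{\bf(ii)} Even a convergent sequence of sites can determine $\lambda$. The set
\[
D=\bigcup_{j\geq1}\big(2^{-j}\Z^4\cap[0,j^{-1/4}]^4\big)
\]
accumulates only at $0$. It has $N(2^{-j})\geq16^j/j$, and so $J(D)=\infty$.

{\bf(iii)} For a grid of step $h\leq1$ in $[0,T]^d$, $T\geq1$, the order of $J(D)$ is $T^d$ if $d\leq3$, $T^4\log(2/h)$ if $d=4$, and $T^dh^{4-d}$ if $d\geq5$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
{\bf(i)} Let $\theta,\theta'$ differ only in that $\lambda<\lambda'$. Let $\varrho_k$ be the eigenvalues of $q_{\theta'}$ relative to $q_\theta$ on $\VV_D$. By \eqref{comp}, the min-max principle and Lemma \ref{L2},
\begin{equation}\label{HS}
c\leq\varrho_k\leq1,\qquad \sum_k(1-\varrho_k)^2\asymp(\lambda'-\lambda)^2J(D).
\end{equation}
The Kullback--Leibler divergence between the two laws of $Y$ on $D$ is $\frac12\sum(\varrho_k-1-\log\varrho_k)$. It is therefore at most $C(\lambda'-\lambda)^2J(D)$. Taking $\lambda'-\lambda=cJ(D)^{-1/2}$ in Le Cam's two-point bound \cite[Section 2.4]{Tsy} gives the lower bound.

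For the upper bound, let $(v_k)$ be a basis of the contrasts in $\VV_D$ that is orthonormal for $\norm{\cdot}_s$ and orthogonal for $\norm{\cdot}_{s+1}$. Put
\[
\widetilde\tau_k=\norm{v_k}_{s+1}^2,\qquad \widetilde J=\sum_k\widetilde\tau_k^2,\qquad S=\sum_k\widetilde\tau_k\,v_k(X)^2 .
\]
Contrasts have codimension at most $d+1$. Interlacing of eigenvalues and Lemma \ref{L2} thus give $\widetilde J\geq cJ(D)-(d+1)$. We may assume that $J(D)$ exceeds a large constant, since otherwise any constant estimator will do. Then $\widetilde J\asymp J(D)$. By \eqref{comp},
\[
-\partial_\lambda\E_\theta S\asymp\widetilde J,\qquad \Var_\theta S\leq C\widetilde J .
\]
Let $\widehat\lambda\in\Lambda$ be the value whose expectation of $S$ is closest to the observed $S$. Then $\abs{\widehat\lambda-\lambda}\leq C\abs{S-\E_\theta S}/\widetilde J$, and the upper bound follows.

{\bf(ii)} If $J(D)<\infty$, apply \eqref{HS} to the finite subsets of $D$ and use Lemma \ref{classical}(ii). If $J(D)=\infty$, then \eqref{dyadic} shows that $D$ has finite subsets $F$ with $J(F)$ arbitrarily large. The estimator of part (i) then yields tests between $\lambda$ and $\lambda'$ with arbitrarily small errors.
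\end{proof}

\section{Estimation of $\lambda$ with unknown $\sigma^2$ and $H$}\label{S4}

We say that $D$ is \emph{$\rho$-connected} if any two of its points are joined by a chain in $D$ with steps of length at most $\rho$. This covers all sets of diameter at most $\rho$, and all rectangular grids of step at most $\rho$. No lower bound on the distances is imposed.

\begin{theorem}\label{T2}
Let $\KK\subset(0,\infty)^3$ be a compact rectangle with nonempty interior, and let $\rho>0$. Uniformly over finite $\rho$-connected sets $D\subset\R^d$,
\[
\inf_{\widehat\lambda}\ \sup_{\mu\in\R^d,\ \theta\in\KK}\E(\widehat\lambda-\lambda)^2\asymp\frac1{J(D)},
\]
with constants depending only on $d$, $\KK$ and $\rho$.
\end{theorem}

\begin{proof}
The lower bound is contained in Theorem \ref{T1}. For the upper bound we may again assume that $J=J(D)$ exceeds a large constant.

\paragraph*{Step 1. Choice of scales.}
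Put $N_j=N(2^{-j})$ and $w_j=16^{-j}N_j$. A volume comparison gives $N_{j+1}\leq5^dN_j$. Call $j\geq0$ a \emph{record} if $2^{-j}N_j\geq2^{-i}N_i$ for all $i\leq j$. There are finitely many records, and $0$ is one of them. If $i$ is the last record not exceeding $j$, then $w_j\leq8^{i-j}w_i$. Consequently $J$ is comparable to the sum of $w_i$ over the records. Also, $w_{i'}\leq5^dw_i$ for consecutive records $i<i'$.

Fix an integer $p$ with $2^p\geq2C_1$. Let $G$ be a large integer, to be chosen in Step 4 in terms of $d$ and $\KK$. In the increasing list of records, let $m'$ be the last entry and $m$ the entry $G$ places before it. Let $\RR$ be the set of records $j\geq p$ lying at least $G$ places before $m$, with $\RR=\emptyset$ if $m$ does not exist. Put $W=\sum_{j\in\RR}w_j$.

Every record outside $\RR$ is among the first $p$ or the last $2G$. The bound on consecutive records gives $J\leq C_G(N_0+W)$. Hence either $N_0\geq cJ$ or $W\geq cJ$.

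\paragraph*{Step 2. The case $N_0\geq cJ$.}
Let $F\subset D$ be $1$-separated with $N_0$ points. Every point of $D$ is within distance $1$ of $F$, so $F$ is $\rho'$-connected with $\rho'=\rho+2$. As $N_0$ is large, $F$ lies in no ball of radius $3\rho'$. By following a chain, we find for each $x\in F$ points $y_1(x),y_2(x)\in F$ whose distances from $x$ belong to $I_1=[\rho',2\rho']$ and $I_2=[3\rho',4\rho']$ respectively. Put $y_0(x)=x$ and, for $i=0,1,2$,
\[
\widehat\Psi_i=\frac1{N_0}\sum_{x\in F}Z_xZ_{y_i(x)},\qquad \Psi_i(\theta)=\frac1{N_0}\sum_{x\in F}R_\theta(\abs{x-y_i(x)}).
\]
Lemma \ref{L3} gives $\E_\theta\abs{\widehat\Psi-\Psi(\theta)}^2\leq C/N_0$. By the intermediate value theorem, $\Psi_i(\theta)-\Psi_i(\theta')$ is a value of $R_\theta-R_{\theta'}$ on $I_i$ for $i=1,2$. So Lemma \ref{cross}(ii) gives $\abs{\Psi(\theta)-\Psi(\theta')}\geq c\abs{\theta-\theta'}$. A minimizer of $\abs{\widehat\Psi-\Psi(\cdot)}$ over $\KK$ therefore has mean squared error at most $C/N_0\leq C/J$.

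\paragraph*{Step 3. The statistics for the case $W\geq cJ$.}
For a record $j\geq p$, fix a $2^{-j}$-separated subset of $D$ with $N_j$ points. Let $V_j$ consist of the elements of $U(D,2^{p-j})$ supported on it. Since $N_j\geq2C_1N_{j-p}$, the dimension $n_j$ of $V_j$ lies between $N_j/2$ and $N_j$. The two parts of Lemma \ref{L1} give
\begin{equation}\label{window}
\norm{v}_t^2\asymp2^{-j(2t-d)}\abs{v}^2,\qquad v\in V_j .
\end{equation}
Let $(v_{jl})_l$ be a basis of $V_j$ orthonormal for $\abs{\cdot}$, and put
\[
S_j=\frac1{n_j}\sum_lv_{jl}(X)^2,\qquad \ell_j(\theta)=\log\E_\theta S_j,
\]
\[
\Phi(\theta)=\Big(N_m^{1/2}\ell_m(\theta),\ \ N_m^{1/2}\ell_{m'}(\theta),\ \ W^{-1/2}\sum_{j\in\RR}4^{-j}N_j\ell_j(\theta)\Big).
\]
Define $\widehat\Phi$ in the same way, with $\log S_j$ in place of $\ell_j(\theta)$. We shall prove that
\begin{equation}\label{goal}
\abs{\Phi(\theta')-\Phi(\theta)}\geq cW^{1/2}\abs{\lambda'-\lambda},\qquad \E_\theta\abs{\widehat\Phi-\Phi(\theta)}^2\leq C .
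\end{equation}
A minimizer of $\abs{\widehat\Phi-\Phi(\cdot)}$ over $\KK$ then satisfies $\E(\widehat\lambda-\lambda)^2\leq C/W\leq C/J$.

\paragraph*{Step 4. The first bound in \eqref{goal}.}
Use the coordinates $(b,s,\lambda)$, where $b=\log(\sigma^2c_H)$. Then
\[
\ell_j=b+\log\int\frac1{n_j}\sum_l\abs{\widehat v_{jl}(\omega)}^2(\lambda^2+\abs{\omega}^2)^{-s}d\omega .
\]
This function is convex in $s$. By \eqref{window} it equals $b-j(2s-d)\log2+\OO(1)$ on the $\gamma$-neighbourhood of the range of $s$. Hence $\partial_s\ell_j=-j\log4+\OO(1)$ on that range. Also by \eqref{window}, $-\partial_\lambda\ell_j\asymp4^{-j}$.

Write $\Delta$ for the increment from $\theta$ to $\theta'$, and assume $\Delta\lambda\geq0$. Integrating along a segment gives
\[
\Delta\ell_j=\Delta b-\alpha_j\Delta s-\beta_j\Delta\lambda,\qquad \alpha_j=j\log4+\OO(1),\qquad \beta_j\asymp4^{-j},
\]
with constants independent of $G$. Put $\delta=\abs{\Delta\Phi}$ and $\eta=\delta N_m^{-1/2}+4^{-m}\Delta\lambda$. For large $G$ we have $\alpha_{m'}-\alpha_m\geq1$. Subtracting the equations for $m$ and $m'$ then gives $\abs{\Delta s}\leq C\eta$. Subtracting those for $j\in\RR$ and $m$ gives
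\[
\abs{\Delta\ell_j+\beta_j\Delta\lambda}\leq C(m-j)\eta .
\]
Since $m-j\geq G$, we can fix $G$ so that $C(m-j)4^{-m}\leq\beta_j/2$ on $\RR$. Then
\[
-\Delta\ell_j\geq c\,4^{-j}\Delta\lambda-C(m-j)\delta N_m^{-1/2},\qquad j\in\RR .
\]
Multiply by $4^{-j}N_j$, sum over $\RR$ and apply the Cauchy--Schwarz inequality:
\[
W^{1/2}\delta\geq cW\Delta\lambda-CW^{1/2}\delta\Big(\sum_{j\in\RR}(m-j)^2\frac{N_j}{N_m}\Big)^{1/2}.
\]
As $m$ is a record, $N_j/N_m\leq2^{j-m}$. The last sum is therefore bounded, and the first bound follows.

\paragraph*{Step 5. The second bound in \eqref{goal}.}
Put $\zeta_j=S_je^{-\ell_j(\theta)}-1$. By \eqref{comp} and \eqref{window}, $1+\zeta_j$ is a weighted average of $n_j$ independent $\chi^2_1$ variables, with weights of order $1/n_j$. Thus $\E\zeta_j^8\leq CN_j^{-4}$ and $\E\log^4(1+\zeta_j)\leq C$. Using $\abs{\log(1+z)-z}\leq4z^2(1+\abs{\log(1+z)})$, we obtain
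\[
\big[\E(\log S_j-\ell_j(\theta)-\zeta_j)^2\big]^{1/2}\leq C/N_j .
\]
These bounds control the first two coordinates of $\widehat\Phi-\Phi(\theta)$, since $N_{m'}\geq N_m$. They also show that the third coordinate differs from $W^{-1/2}\sum_\RR4^{-j}N_j\zeta_j$ by $\OO(W^{-1/2})$ in $L^2$.

For $i\leq j$, $v\in V_i$ and $v'\in V_j$, the Cauchy--Schwarz inequality and \eqref{window} give
\[
\abs{\Cov(v(X),v'(X))}\leq C\norm{v}_{s-\gamma}\norm{v'}_{s+\gamma}\leq C\,2^{-(i+j)H}2^{-\gamma(j-i)}\abs{v}\abs{v'}.
\]
This bounds the operator norm of the cross-covariance matrix of the two bases, whose rank is at most $(n_in_j)^{1/2}$. Now $\Cov(S_i,S_j)$ is $2/(n_in_j)$ times the squared Frobenius norm of that matrix, and $e^{\ell_j}\asymp4^{-jH}$. Hence $\Cov(\zeta_i,\zeta_j)\leq C4^{-\gamma\abs{i-j}}(N_iN_j)^{-1/2}$, and
\[
\E\Big(\sum_{j\in\RR}4^{-j}N_j\zeta_j\Big)^2\leq C\sum_{i,j\in\RR}(w_iw_j)^{1/2}4^{-\gamma\abs{i-j}}\leq CW .
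\]
This proves \eqref{goal} and the theorem.
\end{proof}

\section{Joint estimation of the noise parameters $(\sigma^2,H,\lambda)$}\label{S5}

We call $D$ \emph{separated} if it is $r_0$-separated for some $r_0>0$. We call it \emph{crowded} if the number of its points in a unit ball has no finite upper bound. Every bounded infinite set is crowded.

In this section, tests and estimators are Borel functions of finitely many contrasts $v(X)$, $v\in\VV_D$. Two subsets of $\KK$ are \emph{distinguishable} if there are tests between them with arbitrarily small maximal error probability. A continuous function $\varphi$ of $\theta$ is \emph{estimable on $\KK$} if, for each $\varepsilon>0$, there is an $\varepsilon$-accurate estimator, meaning that
\[
\P_\theta(\abs{\widehat\varphi-\varphi(\theta)}>\varepsilon)\leq\varepsilon\quad\mbox{for all }\theta\in\KK .
\]

\begin{lemma}\label{L4}
Let $H_1>0$. Suppose that $D$ is crowded, or that $D$ is not separated and $H_1\leq1$. Then $\KK\cap\{H\leq H_1\}$ and $\KK\cap\{H\geq H_2\}$ are distinguishable for each $H_2>H_1$, and $\sigma^2$ is estimable on $\KK\cap\{H=H_1\}$.
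\end{lemma}

\begin{proof}
In this proof $s=H_1+d/2$. We first show that $\norm{v}_{s+1}/\norm{v}_s$ takes arbitrarily small values on $\VV_D$. If $D$ is crowded, fix $r\leq1$ and take a finite subset $F$ of $D$ inside a unit ball. The codimension of $U(F,r)$ is at most $Cr^{-d}$, so $U(F,r)\neq\{0\}$ when $F$ is large. Then \eqref{small} applies. If $D$ is not separated and $H_1\leq1$, take $v=(\delta_x-\delta_y)/\abs{x-y}$ with $\abs{x-y}\to0$. The norm $\norm{v}_{s+1}$ stays bounded, because $\abs{\widehat v(\omega)}\leq\abs{\omega}$. On the other hand, rotation invariance and Fatou's lemma give
\[
\liminf\norm{v}_s^2\geq\int\omega_1^2(1+\abs{\omega}^2)^{-s}d\omega=\infty .
\]

So there are $v_k\in\VV_D$ with $\norm{v_k}_s=1$ and $\norm{v_k}_{s+1}\to0$. They tend weakly to zero for $\norm{\cdot}_s$, since $\widehat v_k\to0$ locally in $L^2$. Given $n$ and $\varepsilon\in(0,1)$, we can thus select $n+d+1$ of them, with large indices, that are nearly orthonormal. Their span contains an $n$-dimensional space $V$ of contrasts on which $\norm{v}_{s+1}\leq\varepsilon\norm{v}_s$.

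Take $v\in V$ with $\norm{v}_s=1$. H\"older's inequality gives $\norm{v}_{H_2+d/2}\leq\varepsilon'$, where $\varepsilon'=\varepsilon^{\min(1,H_2-H_1)}$. By \eqref{comp}, the variance of $v(X)$ is at least $c$ if $H\leq H_1$, and at most $C\varepsilon'^2$ if $H\geq H_2$. Comparing $\abs{v(X)}$ with $\sqrt{\varepsilon'}$ gives a test whose errors vanish as $\varepsilon\to0$.

If $H=H_1$, then $\abs{q_\theta(v)-\sigma^2c_H\norm{v}_s^2}\leq C\norm{v}_{s+1}^2$. Hence the average of $v(X)^2/c_H$ over a $\norm{\cdot}_s$-orthonormal basis of $V$ has mean $\sigma^2+\OO(\varepsilon^2)$ and variance $\OO(1/n)$.
\end{proof}

\begin{lemma}\label{L5}
Let $D$ be separated and $A,B\subset\KK$. Suppose that real numbers $Q_{xy}$, $x,y\in D$, satisfy $\sum Q_{xy}^2=\infty$ and
\[
Q_{xy}\,(R_\theta-R_{\theta'})(\abs{x-y})\geq Q_{xy}^2\quad\mbox{for all }x,y\in D,\ \theta\in A,\ \theta'\in B .
\]
Then $A$ and $B$ are distinguishable.
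\end{lemma}

\begin{proof}
Take a finite $F\subset D$ for which $M=\sum_{x,y\in F}Q_{xy}^2$ is large. The values of $\sum_{x,y\in F}Q_{xy}R_\theta(\abs{x-y})$ on $A$ exceed those on $B$ by at least $M$. By Lemma \ref{L3}, this sum is estimated with mean squared error $\OO(M)$. Chebyshev's inequality concludes the proof.
\end{proof}

The next result complements Theorem \ref{T1}(ii). Its second part is the form taken by the Feldman--H\'ajek criterion on separated sets.

\begin{theorem}\label{T3}
Let $\theta=(\sigma^2,H,\lambda)$ and $\theta'=(\sigma'^2,H',\lambda')$.
\begin{itemize}
\item[{\rm\bf(i)}] Suppose that $D$ is crowded, or that $D$ is not separated and $\min(H,H')\leq1$. Then $\P_\theta$ and $\P_{\theta'}$ are equivalent if and only if $(\sigma^2,H)=(\sigma'^2,H')$ and either $\lambda=\lambda'$ or $J(D)<\infty$.
\item[{\rm\bf(ii)}] If $D$ is separated, they are equivalent if and only if
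\[
\sum_{x,y\in D}\big[R_\theta(\abs{x-y})-R_{\theta'}(\abs{x-y})\big]^2<\infty .
\]
\end{itemize}
In both parts, laws that are not equivalent are singular.
\end{theorem}

\begin{proof}
Part (i) combines Lemma \ref{L4} with Theorem \ref{T1}(ii). In part (ii), both $q_\theta(v)$ and $q_{\theta'}(v)$ are comparable to $\abs{v}^2$ on $\VV_D$, by Lemma \ref{L1}(i). Convergence of the series thus gives equivalence, by Lemma \ref{classical}(ii). If the series diverges, apply Lemma \ref{L5} with $Q_{xy}=(R_\theta-R_{\theta'})(\abs{x-y})$.
\end{proof}

We can now describe, in geometric terms alone, the sets that determine all three noise parameters.

\begin{theorem}\label{T4}
Let $D\subset\R^d$ be arbitrary and $\Theta=(0,\infty)\times(0,1]\times(0,\infty)$. Alternatively, let $D$ be crowded or separated and $\Theta=(0,\infty)^3$. Then the following statements are equivalent.
\begin{itemize}
\item[{\rm\bf(a)}] There are estimators $\widehat\theta_n$, each using finitely many sites of $D$, such that $\widehat\theta_n\to\theta$ almost surely for all $\mu\in\R^d$ and $\theta\in\Theta$.
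\item[{\rm\bf(b)}] The laws $\P_\theta$, $\theta\in\Theta$, are pairwise singular.
\item[{\rm\bf(c)}] $J(D)=\infty$, and
\begin{equation}\label{series}
\sum_{x,y\in D,\ x\neq y}(\abs{x-y}-r)^2e^{-\kappa\abs{x-y}}=\infty\quad\mbox{for all }r>0\mbox{ and }\kappa>0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
{\bf(i)} Condition \eqref{series} holds automatically if $D$ is not separated. For $d\leq3$, the condition $J(D)=\infty$ just means that $D$ is unbounded.

{\bf(ii)} If $d=1$ and $D$ is unbounded, then $X(t_k)/t_k\to\mu$ almost surely along sites with $\abs{t_k}\geq k$, because the tfBm has bounded variance. So, under the hypotheses of the theorem, all four parameters of the model of \cite{EN} can be estimated consistently exactly when $D$ is unbounded and satisfies \eqref{series}.

{\bf(iii)} For times $0=t_0<t_1<\cdots$ with nondecreasing gaps, (c) reduces to $\liminf_k(t_{k+1}-t_k)/\log k=0$. For $D=\{0\}\cup\{2^k,\,2^k+1+k^{-\beta}:k\geq2\}$ with $\beta>0$, it reduces to $\beta\leq1/2$. These sets are separated, so both statements hold with $\Theta=(0,\infty)^3$.
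\end{remark}

\begin{proof}[Proof of Theorem \ref{T4}]
Clearly (a) implies (b). Below we use the standard estimate
\begin{equation}\label{tail}
R_\theta(u)\asymp u^{H-1/2}e^{-\lambda u},\qquad u\geq1,\quad\theta\in\KK .
\end{equation}

\paragraph*{(b) implies (c).}
Theorem \ref{T1}(ii) gives $J(D)=\infty$. Suppose the series in \eqref{series} converges for some $r$ and $\kappa$. Only finitely many pairs of distinct sites are then closer than $r/2$, so $D$ is separated.

The continuous real function $(H,\lambda)\mapsto R_\theta(r)/R_\theta(0)$ cannot be injective on the open planar set $(0,1)\times(\kappa,\infty)$. After adjusting $\sigma^2$, we find distinct $\theta,\theta'\in\Theta$ with $\lambda,\lambda'>\kappa$ such that $R_\theta-R_{\theta'}$ vanishes at $0$ and at $r$. This difference is bounded, and it is smooth near $r$. Together with \eqref{tail}, this gives
\[
[R_\theta(u)-R_{\theta'}(u)]^2\leq C(u-r)^2e^{-\kappa u},\qquad u>0,
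\]
for some finite $C$. By Theorem \ref{T3}(ii) the two laws are equivalent, which contradicts (b).

\paragraph*{(c) implies (a).}
It suffices to show that $\theta$ is estimable on every compact $\KK\subset\Theta$. Indeed, we can then take $2^{-n}$-accurate estimators on compact sets increasing to $\Theta$ and apply the Borel--Cantelli lemma. We use Lemma \ref{reduce} repeatedly. By its second part, once a real function is known to be estimable, we may assume that it is constant on $\KK$.

Suppose first that $D$ is not separated. By Lemma \ref{L4}, $H$ is estimable, and so is $\sigma^2$ once $H$ is constant. When both are constant, $\lambda$ is estimable by Theorem \ref{T1}(i), applied to finite subsets $F$ with $J(F)\to\infty$.

Suppose now that $D$ is separated. It is infinite by \eqref{series}. Lemma \ref{L5}, with $Q$ a small multiple of the identity, shows that $R_\theta(0)$ is estimable. We take it constant on $\KK$.

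Call $r>0$ a \emph{limit distance} if each neighbourhood of $r$ contains $\abs{x-y}$ for infinitely many pairs of sites. For such $r$, the value $R_\theta(r)$ is estimable. To see this, let $a<b$. By equicontinuity there is a neighbourhood $I$ of $r$ on which $R_\theta-R_{\theta'}\geq(b-a)/2$ whenever $R_\theta(r)\geq b$ and $R_{\theta'}(r)\leq a$. Then Lemma \ref{L5} applies with $Q_{xy}=\frac{b-a}2\,1_I(\abs{x-y})$. Three cases remain.

\emph{Case 1: there are two limit distances $r_1\neq r_2$.} We may take $R_\theta(r_1)$ and $R_\theta(r_2)$ constant. By Lemma \ref{cross}(i), $\KK$ is then a single point.

\emph{Case 2: there is exactly one limit distance $r$, and}
\[
\sum_{0<\abs{x-y}\leq2r}(\abs{x-y}-r)^2=\infty .
\]
We take $R_\theta(r)$ constant and show that the derivative $R'_\theta(r)$ is estimable. Given $a<b$, there is an open interval $I\subset(0,2r)$ containing $r$ such that
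\[
(u-r)(R_\theta-R_{\theta'})(u)\geq\tfrac{b-a}2(u-r)^2,\qquad u\in I,
\]
whenever $R'_\theta(r)\geq b$ and $R'_{\theta'}(r)\leq a$. Only finitely many pairs have their distance in $(0,2r]\setminus I$. So Lemma \ref{L5} applies with $Q_{xy}=\frac{b-a}2(\abs{x-y}-r)1_I(\abs{x-y})$. Once $R'_\theta(r)$ is constant too, $\KK$ is a single point by Lemma \ref{cross}(i).

\emph{Case 3: neither of the above holds.} Let $r$ be the limit distance if there is one, and $r=1$ otherwise. For every $u_0$, the pairs at distance at most $u_0$ make a finite contribution to \eqref{series}. Since $(u-r)^2e^{-u}$ is bounded for $u>0$, it follows that
\[
\sum_{\abs{x-y}>u_0}e^{-2\kappa\abs{x-y}}=\infty\quad\mbox{for all }u_0,\kappa>0 .
\]
Take $\kappa=1+\max_\KK\lambda$ and $a<b$. By \eqref{tail}, there is $u_0$ such that $R_\theta(u)-R_{\theta'}(u)\geq e^{-\kappa u}$ for $u>u_0$, whenever $\lambda\leq a$ and $\lambda'\geq b$. Lemma \ref{L5}, with $Q_{xy}=e^{-\kappa\abs{x-y}}1_{\{\abs{x-y}>u_0\}}$, shows that $\lambda$ is estimable. Once $\lambda$ is constant, the same argument applies to $H\geq b$ and $H'\leq a$, so $H$ is estimable. Finally, $\lambda$, $H$ and $R_\theta(0)$ determine $\sigma^2$.
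\end{proof}

\section{Conclusions}\label{S6}

For a tempered fractional Brownian field with drift, and equally for a Mat\'ern field, one geometric quantity governs inference on $\lambda$. When $\sigma^2$ and $H$ are known, $J(D)$ decides between equivalence and singularity on every set, and gives the minimax order on every finite set. For sets connected by steps of bounded length, the order stays the same when $\sigma^2$ and $H$ are unknown in a compact range. Together with \eqref{series}, the divergence of $J(D)$ characterizes consistent estimation of all three noise parameters, under the hypotheses of Theorem \ref{T4}.

One case of the joint problem is left open. If values $H>1$ are allowed and $D$ is neither crowded nor separated, condition (c) is still necessary, but we do not claim that it is sufficient. The field is then differentiable, and a shrinking cluster of boundedly many sites need not reveal its roughness. We have also not determined the optimal constants in Theorems \ref{T1} and \ref{T2}, nor the effect of observation noise.

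\section*{Appendix A. Technical lemmas}

The first lemma recalls the Bramble--Hilbert lemma \cite[Lemma 4.3.8]{BrS} and the sufficient half of the Feldman--H\'ajek criterion \cite[Chapter III]{IR}.

\begin{lemma}\label{classical}
\leavevmode
\begin{itemize}
\item[{\rm\bf(i)}] Let $Q\subset\R^d$ be a cube of side $2$ and $u\in H^L(Q)$. There is a polynomial $P$ of degree less than $L$ with $\norm{u-P}_{H^L(Q)}\leq C_{d,L}\norm{\nabla^Lu}_{L^2(Q)}$.
\item[{\rm\bf(ii)}] Let two centered Gaussian fields on $D$ have positive definite variance forms $q,q'$ on $\VV_D$, with $q'/q$ bounded above and away from zero. For finite $F\subset D$, let $\varrho_k(F)$ be the eigenvalues of $q'$ relative to $q$ on $\VV_F$. If $\sup_F\sum_k(\varrho_k(F)-1)^2<\infty$, the laws of the two fields are equivalent.
\end{itemize}
\end{lemma}

The proof of the next lemma is a sign-change argument of the kind used in total positivity \cite{Karlin}.

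\begin{lemma}\label{cross}
\leavevmode
\begin{itemize}
\item[{\rm\bf(i)}] Let $g$ be either $R_\theta-R_{\theta'}$ with $\theta\neq\theta'$, or the derivative of $R_\theta$ with respect to $\theta$ in a nonzero direction. If $g(0)=0$, then $g$ has at most one zero in $(0,\infty)$, counted with multiplicity.
\item[{\rm\bf(ii)}] Let $I_1,I_2\subset(0,\infty)$ be disjoint compact intervals. There is $c>0$ such that
\[
\max_{u\in\{0,r_1,r_2\}}\abs{R_\theta(u)-R_{\theta'}(u)}\geq c\abs{\theta-\theta'}
\]
for all $\theta,\theta'\in\KK$, $r_1\in I_1$ and $r_2\in I_2$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf(i)} By \eqref{cov}, $g(r)=\int_0^\infty w(t)e^{-r^2/(4t)}dt$, where $w$ is integrable and has the sign of $a_0+a_1\log t+a_2t$ for some $(a_0,a_1,a_2)\neq0$. By Rolle's theorem, $w$ has at most two zeros.

Put $z=1/(4t)$. If $g$ vanishes at $0<r_1<r_2$, then $w$ is orthogonal to the span of $1$, $e^{-r_1^2z}$ and $e^{-r_2^2z}$. If $r_1$ is a multiple zero, the same holds with $ze^{-r_1^2z}$ as the third function. In either case, Rolle's theorem shows that a nonzero element of the span has at most two zeros, counted with multiplicity.

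The span therefore contains a nonzero $\psi$ that changes sign exactly where $w$ does. If $w$ has no sign change, take $\psi=1$. If it has one, take $e^{-r_1^2z}$ minus a constant. If it has two, take a nonzero element vanishing at both points. Then $\int w\psi\neq0$, a contradiction.

{\bf(ii)} Otherwise, by compactness, the quotients $(R_\theta-R_{\theta'})/\abs{\theta-\theta'}$ would converge along some sequence to a function vanishing at $0$, at a point of $I_1$ and at a point of $I_2$. The limit is a nonzero multiple of a function $g$ as in (i), which is impossible.
\end{proof}

\begin{lemma}\label{reduce}
Let $\varphi:\KK\to\R$ be continuous.
\begin{itemize}
\item[{\rm\bf(i)}] If $\{\varphi\leq a\}$ and $\{\varphi\geq b\}$ are distinguishable for all $a<b$, then $\varphi$ is estimable on $\KK$.
\item[{\rm\bf(ii)}] If $\varphi$ is estimable on $\KK$, and $\theta$ is estimable on each level set of $\varphi$, then $\theta$ is estimable on $\KK$.
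\end{itemize}
\end{lemma}

\begin{proof}
{\bf(i)} Let $a_k=a_0+k\varepsilon$, with $\varphi(\KK)\subset[a_0,a_n]$. Let $T_k\in\{0,1\}$ test $\varphi\leq a_{k-1}$ against $\varphi\geq a_k$, with errors at most $\varepsilon/n$. Then $a_0+\varepsilon\sum_{k=1}^nT_k$ is $\varepsilon$-accurate.

{\bf(ii)} The law of finitely many contrasts is continuous in $\theta$ for the total variation distance. An $\varepsilon$-accurate estimator of $\theta$ on $\{\varphi=a\}$ is therefore $2\varepsilon$-accurate on a neighbourhood of this set in $\KK$. By compactness, that neighbourhood contains $\{\abs{\varphi-a}<\eta_a\}$ for some $\eta_a>0$. Lebesgue's number lemma gives $\eta>0$ such that each set $\{\abs{\varphi-k\eta}\leq\eta\}$, $k\in\Z$, has a $2\varepsilon$-accurate estimator $\widehat\theta_k$. Only finitely many of these sets are nonempty, and we take $\widehat\theta_k$ constant for the others.

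Choose $\widehat\varphi$ with $\P_\theta(\abs{\widehat\varphi-\varphi(\theta)}>\eta/2)\leq\varepsilon$ on $\KK$, and let $\widehat k$ be the integer nearest to $\widehat\varphi/\eta$. With probability at least $1-\varepsilon$, $\widehat k$ is one of the at most three integers $k$ with $\abs{\varphi(\theta)-k\eta}\leq\eta$. By a union bound, $\widehat\theta_{\widehat k}$ is $7\varepsilon$-accurate.
\end{proof}

\end{document}
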